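# On the superpolynomial cost of Gaussian approximations to the optimal importance distribution in dynamic Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the number $N$ of particles needed to estimate the likelihood of $T$ counts generated by a Poisson regression model with periodic covariates and stable or random-walk coefficients. If a Gaussian importance distribution gives the linear predictor at most a constant times its variance under the optimal importance distribution, then it needs $\exp(c(\log T)^{3/2})$ particles, even when it uses future measurements. The exponent $3/2$ is sharp. For random-walk coefficients, polynomially many particles fail for every Gaussian whose predictor variance is a fixed function of the current covariate, prediction and count. In that case the known split-Gaussian remedy, despite its bounded weights, requires $\log N/\sqrt T\to\infty$. Moving its split point makes the cost polynomial. Finally, in a stationary scalar model, Kalman-filter importance distributions make maximum likelihood prefer a static model to the true one for every polynomial $N$.

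**Keywords:** Particle filtering; importance sampling; lower bounds; count time series; system identification.

## 1. INTRODUCTION

The subject of this paper is the price of replacing the optimal importance distribution of a particle filter by a Gaussian. The replacement is routine, and is usually computed by a Laplace approximation or a non-linear Kalman update (see, e.g., Doucet et al., 2000; van der Merwe et al., 2000). We study it in the regression model

$$y_k\sim\mathrm{Poisson}(\exp(\beta_k^\top x_k)),\tag{1}$$

$$x_k\sim\mathcal N(Ax_{k-1},Q),\qquad x_k\in\mathbb R^n.\tag{2}$$

We assume that $Q$ is positive definite, that $x_0$ is a nonsingular Gaussian, and that the covariates $\beta_k$ are nonzero and have period $d$. Either $A$ is nonsingular with spectral radius below one (the *stable case*), or $A=I$ (the *random-walk case*).

Kokkala and Särkkä (2015) showed that Laplace and Kalman importance distributions have unbounded weights in this model. They identified a dilemma: an informative count should reduce the variance, whereas bounded Gaussian weights forbid any reduction. They proposed a split-Gaussian distribution (Geweke, 1989) with bounded weights, and suggested that the difficulty extends to many other models. Their analysis shows that sufficient conditions for convergence are violated. It leaves open whether the filters actually fail, whether a better Gaussian exists, and whether the remedy works on long records.

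For a fixed record, unbounded weights do not prevent consistency (Douc and Moulines, 2008), and moment conditions give rates (Mbalawata and Särkkä, 2016; Deligiannidis et al., 2024). Pitt et al. (2013) study such conditions for Gaussian importance densities. We instead let the record length $T$ grow and ask for an accurate likelihood, as needed in identification and particle MCMC (Andrieu et al., 2010). Under regularity and stability assumptions, the relevant number of particles is of order $T$ (Cérou et al., 2011; Whiteley, 2013; Bérard et al., 2014). The well-known collapse results of Bengtsson et al. (2008) concern growing dimension. Here the dimension is fixed.

Our main contribution is a pair of impossibility theorems for entire classes of Gaussian importance distributions, together with a repair. The data are generated by the model, and "variance" refers to the predictor $\beta_k^\top x_k$.

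1. Among Gaussians whose variance is at most $K$ times the optimal one, $1\le K\le\log T$, the least possible $\log N$ is of order $(\log T)^{3/2}/K$, up to an additive $O(\log T)$ (Theorem 9). For fixed $K$, the cost is also superpolynomial in duration and stochastic volatility models (Theorem 10).
2. In the random-walk case, no fixed rule that computes the variance from the current covariate, prediction and count has polynomial cost, whatever the mean (Theorem 11).
3. In the same case, the split-Gaussian filter is far more expensive than the Laplace filter (Theorem 12). A shifted split needs at most $T^{n+5}$ particles in both cases (Theorem 14).
4. In a stationary scalar model, Kalman importance distributions make likelihood-based model selection converge to a wrong answer (Theorem 15).

## 2. PARTICLE FILTERS ON LONG RECORDS

### 2.1 Particle filtering

In this section, the model is any state-space model on $\mathbb R^n$ with positive densities $p(x_0)$, $p(x_k\mid x_{k-1})$ and $p(y_k\mid x_k)$. The importance densities $q_k(x_k\mid x_{k-1})$ are positive and may depend on $T$ and on all of $y_{1:T}$. They are *causal* if $q_k$ does not use $y_{k+1:T}$.

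The filter starts from $N$ independent, equally weighted draws from $p(x_0)$. Step $k$ is as follows.

1. Independently for each $i$, select an ancestor $x'$ according to the weights $w_{k-1}^{(j)}$, and draw $x_k^{(i)}\sim q_k(\cdot\mid x')$.
2. Compute
$$\tilde w_k^{(i)}=\frac{p(y_k\mid x_k^{(i)})\,p(x_k^{(i)}\mid x')}{q_k(x_k^{(i)}\mid x')},$$
and normalize these numbers to obtain $w_k^{(i)}$.

Let $\xi_k^{(i)}$ be the ancestral path of particle $i$. The likelihood estimate and its ratio to the exact likelihood are

$$\hat p(y_{1:k})=\prod_{j=1}^k\frac1N\sum_i\tilde w_j^{(i)},\qquad R_k=\frac{\hat p(y_{1:k})}{p(y_{1:k})},\qquad R_{-1}=R_0=1.$$

We write $X_k,Y_k$ for the true states and measurements. Probabilities refer to both these and the particles. Throughout, $\ell=\log T$, and "w.h.p." means with probability tending to one as $T\to\infty$. The positive constants $c,C$ do not depend on $T$ or $N$ and may change between occurrences.

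**Definition 1. (Convergence and collapse).** Let $N=N_T$. The filter *converges* if $R_T\to1$ and

$$\sum_iw_T^{(i)}\phi_T(\xi_T^{(i)})-\mathbb E[\phi_T(X_{0:T})\mid Y_{1:T}]\to0$$

in probability, for every sequence of test functions $0\le\phi_T\le1$. It *collapses* if $R_T\to0$ in probability.

### 2.2 Criteria for collapse and convergence

Both criteria below evaluate weights on the true trajectory, which is an exact draw from the smoothing distribution (cf. Grosse et al., 2015). They adapt the truncation argument of Chatterjee and Diaconis (2018) for importance sampling. Related upper bounds for sequential Monte Carlo are given by Golowich et al. (2026). We begin with a standard martingale (Del Moral, 2004).

**Lemma 2. (Unbiasedness).** Fix the data. For a nonnegative path function $\phi$, put

$$h_k(x_k)=\frac{p(y_{k+1:T}\mid x_k)}{p(y_{k+1:T}\mid y_{1:k})},\qquad \phi^k(x_{0:k})=\mathbb E[\phi(X_{0:T})\mid x_{0:k},y_{1:T}],$$

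with $h_T=1$. Then

$$Z_k(\phi)=R_k\sum_iw_k^{(i)}h_k(x_k^{(i)})\phi^k(\xi_k^{(i)})$$

is a martingale starting from $Z_{-1}(\phi)=\mathbb E[\phi\mid y_{1:T}]$.

**Proof.** The step to $k=0$ is Bayes' rule. For $k\ge1$, combine

$$R_kw_k^{(i)}=\frac{R_{k-1}\tilde w_k^{(i)}}{Np(y_k\mid y_{1:k-1})},\qquad \int\tilde w_kh_k\phi^kq_k\,dx_k=p(y_k\mid y_{1:k-1})h_{k-1}\phi^{k-1}.\qquad\square$$

**Theorem 3. (Criterion for collapse).** Let $e_k(x',x)\ge0$ be functions, possibly depending on the data, with $\int e_k(x',x)q_k(x\mid x')\,dx\le1$. Then

$$\mathbb E\min(1,R_T)\le\mathbb P\Big(\max_{k\le T}e_k(X_{k-1},X_k)\le NT^2\Big)+\frac1T.\tag{3}$$

**Proof.** Let $\mathcal B$ be the set of paths with $\max_ke_k\le NT^2$. By Markov's inequality, all $NT$ draws satisfy $e_k\le NT^2$ with probability at least $1-1/T$. On this event every ancestral path lies in $\mathcal B$, so $R_T=Z_T(1_{\mathcal B})$. By Lemma 2, $\mathbb EZ_T(1_{\mathcal B})=\mathbb P(X_{0:T}\in\mathcal B)$. $\square$

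The proof uses only unbiasedness and the number of draws, so it also covers auxiliary weights and other unbiased resampling schemes. When the right side of (3) tends to zero, all particle paths lie w.h.p. in a set of vanishing smoothing probability.

For the converse, we use the ratio of the optimal importance density to the actual one,

$$\omega_k=\frac{p(X_k\mid X_{k-1},Y_k)}{q_k(X_k\mid X_{k-1})}.$$

**Theorem 4. (Criterion for convergence).** Assume that

- (a) the transition densities are uniformly bounded and $\sum_{k\le T}\mathbb P(|X_k|>\ell\sqrt T)\to0$;
- (b) the importance densities are causal and $\max_{k\le T}\omega_k\le M_T$ w.h.p., where $M_T\ge1$.

Then the filter converges if $N\ge T^{n+4}M_T$.

**Proof.** Define path functions $\Omega_0=h_0$, $\Omega_k=\tilde w_kh_k/p(y_k\mid y_{1:k-1})$ and $S=\sum_{k=0}^T\Omega_k$. On the true path, $\Omega_0=H_{0,T}$ and $\Omega_k=\omega_kH_{k-1,k}H_{k,T}$, where

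$$H_{k,j}=\frac{p(Y_{k+1:j}\mid X_k)}{p(Y_{k+1:j}\mid Y_{1:k})},\qquad H_{T,T}=1.$$

We first bound these factors. Let $D$ be the ball of radius $\ell\sqrt T$ about the origin. Let $\nu$ be the density that $Y_{k+1:j}$ would have if $X_{k+1}$ were uniform on $D$. By (a),

$$p(Y_{k+1:j}\mid X_k)\,\mathbb P(X_{k+1}\in D\mid X_k,Y_{k+1:j})\le C\,\mathrm{vol}(D)\,\nu(Y_{k+1:j}).$$

The conditional probability is below $1/2$ with probability at most $2\mathbb P(X_{k+1}\notin D)$. The ratio $\nu(Y_{k+1:j})/p(Y_{k+1:j}\mid Y_{1:k})$ has mean one, so it exceeds $T\ell$ with probability at most $1/(T\ell)$. Hence w.h.p. all $2T$ factors are at most $T^{1+n/2+o(1)}$. It follows that

$$S(X_{0:T})\le N/\sqrt T\quad\text{w.h.p.}\tag{4}$$

Next, let the data be revealed together with the particles. By causality, $Y_k$ has density $p(y_k\mid Y_{1:k-1})$ given the data and particles up to time $k-1$. The conditional mean of $R_k$ is therefore

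$$R_{k-1}\int\sum_iw_{k-1}^{(i)}p(y_k\mid x_{k-1}^{(i)})\,dy_k=R_{k-1}.$$

The maximal inequality gives $\max_kR_k\le T^{1/4}$ w.h.p.

Now take $0\le\phi\le1$ and put $\chi=\phi\,1\{S\le N/\sqrt T\}$. In the filtration of Lemma 2, $Z_k(\chi)$ is a sum of the conditionally independent terms $R_{k-1}(\Omega_k\chi^k)(\xi_k^{(i)})/N$. If $R_{k-1}\le T^{1/4}$, their squares sum to at most $T^{1/4}Z_k(\Omega_k\chi)/N$. Orthogonality of martingale increments gives

$$\mathbb E\Big[\Big(\sum_{k=0}^T1\{R_{k-1}\le T^{1/4}\}\big(Z_k(\chi)-Z_{k-1}(\chi)\big)\Big)^2\Big]\le\frac{T^{1/4}}N\,\mathbb E[S\chi]\le T^{-1/4}.$$

Thus $Z_T(\chi)-Z_{-1}(\chi)\to0$ in probability. By (4), the nonnegative variables $Z_T(\phi-\chi)$ and $Z_{-1}(\phi-\chi)$ have vanishing means. So $Z_T(\phi)-Z_{-1}(\phi)\to0$ in probability. Taking $\phi=1$ gives $R_T\to1$, and division by $R_T$ finishes the proof. $\square$

Assumption (a) holds for (2) in both cases, since $X_k$ is Gaussian with bounded mean and covariance $O(T)$.

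## 3. IMPORTANCE DISTRIBUTIONS FOR DYNAMIC POISSON REGRESSION

We first describe the optimal importance distribution, then prove the lower bounds for Gaussians, and finally turn to split-Gaussians.

### 3.1 The optimal importance distribution

Following Kokkala and Särkkä (2015), we work with the scalars

$$s_k=\beta_k^\top x_k,\qquad m_k=\beta_k^\top Ax_{k-1},\qquad\tilde Q=\beta_k^\top Q\beta_k.$$

In probability statements, they are evaluated on the true path. The optimal importance density of $s_k$ is

$$\pi(s)\propto\exp(ys-e^s)\,\mathcal N(s\mid m,\tilde Q).$$

Let $\hat s$ be its mode and $V=V(m,y)$ its variance. Put $\lambda=e^{\hat s}$ and $\hat P=(\tilde Q^{-1}+\lambda)^{-1}$. The Laplace approximation is $\mathcal N(\hat s,\hat P)$, and the mode satisfies

$$\lambda+\hat s/\tilde Q=y+m/\tilde Q.\tag{5}$$

Set $u=\hat s-s$ and $\psi(u)=e^{-u}-1+u$. By (5),

$$\pi(s)=\frac{e^{-F(u)}}{\kappa\sqrt{2\pi\hat P}},\qquad F(u)=\frac{u^2}{2\tilde Q}+\lambda\psi(u),\tag{6}$$

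where $\kappa$ is a normalizing constant.

Whenever we construct an importance distribution, we specify it for $s_k$ and then draw $x_k$ from the dynamic model conditioned on $s_k$. In that case $\omega_k$ is the ratio of the two scalar densities.

**Lemma 5. (Shape of the optimal importance distribution).** Uniformly in $m\in\mathbb R$ and real $y\ge0$:

- (a) under $\pi$, $\mathbb P(F>t)\le e^{-t}$ and $\mathbb P(u>0)\ge1/2$;
- (b) $u^2/(2\hat P)\le F$ for $u\le0$, and $u^2/(2\hat P)\le F+CF^{3/2}$ for all $u$;
- (c) $1/2\le\kappa\le C$ and $c\hat P\le V\le C\hat P$.

**Proof.** (a) On either side of zero, let $F(u_t)=t$. By convexity, $F(u)\le tu/u_t$ between $0$ and $u_t$, and the reverse holds beyond $u_t$. The ratio of the outer mass to the inner mass is thus at most $e^{-t}/(1-e^{-t})$. The second claim follows from $F(u)\le F(-u)$ for $u>0$.

(b) For $u\le0$ we have $\psi(u)\ge u^2/2$. For $u\ge0$,

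$$u^2\le(2+u)\psi(u),\tag{7}$$

because the difference vanishes at zero and has derivative $1-(1+u)e^{-u}\ge0$. Hence $u^2/(2\hat P)\le F+uF/2$, and $u\le(2\tilde QF)^{1/2}$.

(c) Let $z=u/\sqrt{\hat P}$. For $z>0$ we have $F\le z^2/2$, which gives $\kappa\ge1/2$. By (a) and (b), $\mathbb Ez^2\le C$, so $V\le C\hat P$. The density of $z$ is at most $1/(\kappa\sqrt{2\pi})$, so its variance is at least $c\kappa^2$. This gives the two remaining bounds. $\square$

Given $X_{0:k-1}$ and $Y_{1:k}$, the true $s_k$ has density $\pi$. By part (a), w.h.p.

$$F_k\le2\ell\quad\text{and}\quad|s_k-\hat s_k|\le C\sqrt\ell\qquad\text{for all }k\le T.\tag{8}$$

### 3.2 Gaussian importance distributions

**Definition 6. (Inflation and local variance).** A *Gaussian importance distribution* is a nonsingular Gaussian on $\mathbb R^n$ whose mean and covariance are arbitrary measurable functions of $(x_{k-1},y_{1:T},k,T)$. Let $\mathcal N(\mu_k,P_k)$ be its marginal for $s_k$.

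- It has *inflation at most $K$* if $P_k\le KV(m_k,y_k)$ for all arguments.
- It has *local variance* if $P_k$ is a fixed function of $(\beta_k,m_k,y_k)$.

Exact moment matching and the Laplace approximation have bounded inflation. So does any Gaussian whose total variation distance from the optimal importance distribution is always at most $1-\delta$. Indeed, by Chebyshev's inequality it must give mass at least $\delta/2$ to an interval of length $2\sqrt{2V/\delta}$, which forces $P_k\le6V/\delta^3$.

The Laplace, moment-matching and one-step Kalman variances are local. They remain so after any fixed rescaling or flooring.

Let $J$ be the set of times $1\le k<T$ with $k\equiv1\pmod{2d}$. These times share the covariate $\beta=\beta_1$, and no two are adjacent. The next two lemmas also hold along subsequences of $T$.

**Lemma 7. (Number of visits).** Let $G_T\subset[-T^{1/3},T^{1/3}]$ have Lebesgue measure bounded away from zero. In the stable case, assume that $G_T$ does not depend on $T$. Then w.h.p. $m_k\in G_T$ for at least $T^{1/3}$ times $k\in J$.

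**Proof.** The stable case follows from the ergodic theorem.

In the random-walk case, $(m_k)_{k\in J}$ is a centered-increment Gaussian random walk. Shrink $G_T$ so that its measure is constant, and let $U$ count the visits during $t\ge T^{3/4}$ steps. The Gaussian density gives $\mathbb EU\le C\sqrt t$ from every starting point, so $\mathbb EU^2\le Ct$ by the Markov property. From a starting point in $[-\sqrt t,\sqrt t]$ it also gives $\mathbb EU\ge c\sqrt t$. For such a start, the Paley–Zygmund inequality shows that $U\ge T^{1/3}$ with probability at least $c$.

Use consecutive blocks of lengths $t_i=\lceil T^{3/4}\ell^{3i}\rceil$, $1\le i\le\sqrt\ell$. Their total length is $o(T)$. By Chebyshev's inequality, block $i$ starts outside $[-\sqrt{t_i},\sqrt{t_i}]$ with probability $O(\ell^{-3})$. Hence w.h.p. some block succeeds. $\square$

The next lemma is the main step. It shows that some true state lies far from the Gaussian mean, however that mean was computed from the record. We allow any positive measurement density $g(y\mid s)$ with respect to a $\sigma$-finite measure $\rho$.

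**Lemma 8. (Missed states).** There is $\varepsilon>0$, depending only on $A,Q,\beta$, with the following property. Put $r=\varepsilon\sqrt\ell$, and let $B_T$ be a set of pairs $(m,y)$ such that

- (a) on $B_T$ we have $|m|\le r$, $\sup_sg(y\mid s)\le e^{r^2}$, and $g(y\mid s)\ge e^{-16r^2}$ for $-4r\le s\le-r$;
- (b) $\rho\{y:(m,y)\in B_T\}\ge e^{-r^2}$ for all $m$ in a set $G_T$ as in Lemma 7;
- (c) $P_k\le\delta_T$ whenever $k\in J$ and $(m_k,y_k)\in B_T$.

Then the filter collapses if

$$\log(2NT^2)\le\frac{r^2}{16\delta_T}.\tag{9}$$

**Proof.** For $k\in J$, the law of $s_k$ given $X_{k-1},X_{k+1}$ is $\mathcal N(m_k',Q')$, where

$$Q'=\beta^\top(Q^{-1}+A^\top Q^{-1}A)^{-1}\beta>0.$$

The difference $m_k'-m_k$ is a centered Gaussian with fixed variance, independent of $(X_{0:k-1},Y_{1:k-1})$.

Let $I$ be either $[-2r,-r]$ or $[-4r,-3r]$. If $(m,y)\in B_T$, $|m'-m|\le1$ and $T$ is large, then (a) gives

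$$\int_I\mathcal N(s\mid m',Q')g(y\mid s)\,ds\ge e^{-C_0r^2},\qquad C_0=16+18/Q'.\tag{10}$$

Choose $\varepsilon$ so that $(C_0+1)\varepsilon^2=1/10$.

Call $k\in J$ *exposed* if $(m_k,Y_k)\in B_T$ and $|m_k'-m_k|\le1$. This event is determined at time $k+1$, before the next element of $J$. Given a past with $m_k\in G_T$, its probability is at least $cT^{-1/10}$, by (b) and (10). Lemma 7 and comparison with a binomial variable show that w.h.p. at least $T^{1/5}$ times are exposed.

Now condition on all of $Y_{1:T}$ and on all $X_j$ with $j\notin J$. This determines the exposed times and the values $\mu_k,P_k$ for $k\in J$. The variables $s_k$, $k\in J$, become independent, with densities proportional to $\mathcal N(s\mid m_k',Q')g(Y_k\mid s)$.

At an exposed time the normalizing constant is at most $e^{r^2}$, so each of the two intervals has probability at least $T^{-1/10}$. One of the intervals is at distance at least $r/2$ from $\mu_k$. Since $(1-T^{-1/10})^{T^{1/5}}\to0$, w.h.p. some exposed time has $|s_k-\mu_k|\ge r/2$.

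Finally, the function $e_k=2^{-1/2}\exp\{(s_k-\mu_k)^2/(4P_k)\}$ has mean one under $q_k$. By (c) and (9), it exceeds $NT^2$ at that time. Theorem 3 applies. $\square$

For Poisson measurements, (a) holds for large $T$ whenever $|m|\le r$ and $y\le r$. Indeed, $g\le1$, and $\log g\ge-4r^2-1-r\log r$ on $[-4r,-r]$.

**Theorem 9. (Cost of Gaussian approximations).** Consider (1)–(2) in either case, and let $1\le K=K_T\le\ell$. There are constants $c,C$, depending only on the model, such that:

- (a) every Gaussian importance distribution with inflation at most $K$ gives a filter that collapses if $\log N\le c\ell^{3/2}/K-3\ell$;
- (b) the choice $\mathcal N(\hat s,KV)$ gives a filter that converges if $\log N\ge C\ell^{3/2}/K+C\ell$;
- (c) the Laplace filter converges if $\log N\ge C\ell^{3/2}$.

In particular, polynomial cost is attainable in this class exactly when $\liminf K/\sqrt{\log T}>0$.

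**Proof.** (a) Take $B_T=[-1,1]\times\{\lfloor r\rfloor\}$. On this set, (5) and $\hat s\le\lambda$ give $\lambda\ge cr$. Hence $V\le C/r$ by Lemma 5. Apply Lemma 8 with $\delta_T=CK/r$.

(b), (c) For the importance distribution $\mathcal N(\hat s,P)$, equation (6) gives

$$\omega\le2(P/\hat P)^{1/2}\exp\{u^2/(2P)\}.$$

By Lemma 5 and (8), $u_k^2/\hat P_k\le C\ell^{3/2}$ for all $k\le T$, w.h.p. Take $P=KV$ or $P=\hat P$, and use Lemma 5(c) and Theorem 4. $\square$

The obstruction needs only a likelihood that is flat on one side and steep on the other.

**Theorem 10. (Other measurement models).** Replace (1) by a positive density $g(y\mid s)$. Suppose that, for all $y$ in a set $H$ with $\rho(H)>0$, the function $g(y\mid\cdot)$ is bounded and

$$\lim_{s\to-\infty}s^{-2}\log g(y\mid s)=0,\qquad\lim_{m\to\infty}V(m,y)=0.$$

Then every Gaussian importance distribution with bounded inflation gives a filter that collapses for every polynomially bounded $N$.

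**Proof.** Shrink $H$ so that $0<\rho(H)<\infty$ and, with one constant $C$ for all $y\in H$, we have $g\le C$ and $g(y\mid s)\ge e^{-s^2}$ for $s\le-C$. Fix $\delta>0$. By dominated convergence, there is a unit interval $I$ for which

$$B=\{(m,y)\in I\times H:V(m,y)\le\delta\}$$

has positive measure. For large $T$, this set satisfies Lemma 8 with $\delta_T=K\delta$. The right side of (9) is $\varepsilon^2\ell/(16K\delta)$, and $\delta$ is arbitrary. $\square$

The assumptions hold when $g(y\mid s)=c(y)\exp\{a(y)s-b(y)e^s\}$ with $a\ge0$ and $b>0$. To see this, shift $s$ by $\log b$ and use (5) and Lemma 5. This family includes gamma durations with rate $e^s$ and the stochastic volatility model $y\sim\mathcal N(0,e^{-s})$.

One might try to escape by giving up approximation and choosing a larger variance. For random-walk coefficients, no local choice succeeds.

**Theorem 11. (No local Gaussian has polynomial cost).** Consider (1)–(2) with $A=I$, and any Gaussian importance distribution with local variance and arbitrary mean.

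- (a) The filter collapses for every polynomially bounded $N$.
- (b) If $\gamma<3/2$ and $N\le\exp(\ell^\gamma)$, the filter collapses along a subsequence of $T$.

By Theorem 9(c), the exponent $3/2$ is the best possible.

**Proof.** Write $P_k=v(m_k,y_k)$ for $k\in J$. Small variances will be handled by Lemma 8. For large variances we use Theorem 3 with $e_k=\pi(s_k)/\mathcal N(s_k\mid\mu_k,P_k)$. By (6), (8) and $\kappa\le C$, w.h.p.

$$\log e_k\ge\tfrac12(\hat s_k+\log P_k)-C\ell\qquad\text{for all }k\le T.\tag{11}$$

(a) Suppose that the essential infimum of $v$ is zero. For each $\delta>0$, there are then a count $y$ and a bounded set $G$ of positive measure with $v\le\delta$ on $G\times\{y\}$. Lemma 8 gives collapse whenever $\log(2NT^2)\le\varepsilon^2\ell/(16\delta)$, and $\delta$ is arbitrary.

Otherwise $P_k\ge c$ almost surely for $k\in J$. By Donsker's theorem, $\max_{k\in J}s_k\ge T^{1/3}$ w.h.p. Equations (8) and (11) then give collapse.

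(b) We may assume $\gamma>1$. Choose $\delta\in(0,1)$ with $(3-\delta)/2>\gamma$. For an integer $j$, let $H_j$ be the set of integers in $[e^{j-1},e^j]$. Call $j$ *narrow* if, for some $y\in H_j$, the set

$$G_{j,y}=\{m\in[j-1,j]:v(m,y)\le e^{-(1-\delta)j}\}$$

has measure at least $1/2$.

Suppose that infinitely many $j$ are narrow. For these, take $T=\lceil\exp(e^{2j}/\varepsilon^2)\rceil$, so that $r\ge e^j$ and $r/e^j\to1$. Lemma 8 applies to $G_{j,y}\times\{y\}$ with $\delta_T=e^{-(1-\delta)j}$. The right side of (9) is at least $c\ell^{(3-\delta)/2}$, which proves collapse.

Suppose instead that no large $j$ is narrow. Then the set

$$W_j=\{(m,y)\in[j-1,j]\times H_j:v(m,y)>e^{-(1-\delta)j}\}$$

fills at least half of $[j-1,j]\times H_j$. So, for all $m$ in a set $G_j$ of measure at least $1/3$, at least a quarter of the counts $y\in H_j$ satisfy $(m,y)\in W_j$. For each such pair,

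$$p(y\mid m)=y^{-1}\,\mathbb E\,\mathcal N(\log\Gamma_y\mid m,\tilde Q)\ge ce^{-j}.$$

Here $\Gamma_y$ is a gamma variable with shape $y$ and unit scale, and we used $\Gamma_y/y\to1$ in probability. Each visit of $m_k$ to $G_j$ therefore leads into $W_j$ with conditional probability at least $c$.

Take $T=j^3$. By Lemma 7, w.h.p. $(m_k,Y_k)\in W_j$ for some $k\in J$. By (5), the mode lies between $m_k$ and $\log Y_k$, so $\hat s_k\ge j-1$. Now (11) gives $\log e_k\ge\delta T^{1/3}/2-C\ell$, and Theorem 3 gives collapse. $\square$

### 3.3 Split-Gaussian importance distributions

The split-Gaussian importance density of Kokkala and Särkkä (2015) equals $\mathcal N(s\mid\hat s,\tilde Q)$ for $s<\hat s$ and $\mathcal N(s\mid\hat s,\hat P)$ for $s\ge\hat s$. Its weights are bounded. For large counts, however, its wide half rarely hits the left half of $\pi$.

**Theorem 12. (Cost of splitting at the mode).** Consider (1)–(2) with this importance distribution. In the random-walk case, the filter converges if and only if $\log N/\sqrt T\to\infty$, and it collapses if $\log N/\sqrt T\to0$. In the stable case, it converges if $N\ge T^{n+5}$.

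**Proof.** Write $s^+=\max(s,0)$. By (6) and Lemma 5, $\omega\le2$ for $u\le0$, while

$$\omega=\kappa^{-1}(1+\tilde Q\lambda)^{1/2}e^{-\lambda\psi(u)}\qquad\text{for }u>0.\tag{12}$$

On the event (8), we thus have $\log\omega_k\le s_k^+/2+C\sqrt\ell$ for all $k$, and $\log\omega_k\ge s_k^+/2-C\ell$ when $u_k>0$. In the stable case $\max_k|s_k|\le C\sqrt\ell$ w.h.p., so Theorem 4 applies with $M_T=T$.

Let $A=I$. Given the past, $u_k>0$ with probability at least $1/2$. Hence w.h.p. any $\lceil\ell^2\rceil$ consecutive times in one residue class modulo $d$ include a time with $u_k>0$. Also, w.h.p. all increments of $X$ have length at most $\ell$. Looking near the time where $s_k$ is largest, we obtain w.h.p.

$$\max_k\log\omega_k=\tfrac12\max_ks_k^++O(\ell^3).$$

By Donsker's theorem, $T^{-1/2}\max_k\log\omega_k$ converges in law to

$$\tfrac12\max_{i\le d}\max_{t\le1}\beta_i^\top W(t),$$

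where $W$ is a Brownian motion with covariance $Q$. This variable is almost surely positive and finite, and its support is unbounded.

If $\log N/\sqrt T\to\infty$, apply Theorem 4 with $M_T=\sqrt N$. For the other claims, take $e_k=\omega_k$ in (3). The right side tends to zero if $\log N/\sqrt T\to0$. Its upper limit is below one along any subsequence on which $\log N/\sqrt T$ is bounded. $\square$

The repair is to let the narrow half cover the whole bulk of $\pi$, and to reserve the wide half for the tail.

**Definition 13. (Shifted split-Gaussian importance distribution).** Put

$$b=\frac{\log(1+\tilde Q\lambda)}{2\lambda},\qquad\Delta=b+\sqrt{2b},$$

and use the density

$$q(s)=\begin{cases}\mathcal N(s\mid\hat s-\Delta,\ \tilde Q),&s<\hat s-\Delta,\\[2pt]\mathcal N(s\mid\hat s-\Delta,\ \hat P+\Delta^2),&s\ge\hat s-\Delta.\end{cases}$$

**Theorem 14. (Two Gaussian halves suffice).** For (1)–(2), in both cases, the shifted split-Gaussian filter converges if $N\ge T^{n+5}$.

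**Proof.** We treat the two sides of the split separately. Since $\Delta^2\ge b(2+\Delta)$, inequality (7) gives $\psi(\Delta)\ge b$. For $u>\Delta$, it follows that

$$\omega\le2(1+\tilde Q\lambda)^{1/2}e^{-\lambda\psi(u)}\le2(1+\tilde Q\lambda)^{1/2}e^{-\lambda b}=2.$$

For $u\le\Delta$ we have

$$\frac{(\Delta-u)^2}{\hat P+\Delta^2}\le1+2F.$$

This is immediate for $0\le u\le\Delta$. For $u<0$, the Cauchy–Schwarz inequality bounds the left side by $1+u^2/\hat P$, and Lemma 5(b) applies. Hence $\omega\le2\sqrt e\,(1+\Delta^2/\hat P)^{1/2}$ on this side.

Since $b\le\tilde Q/2$, we have $\Delta^2\le(\tilde Q+4)b$. Moreover, $2b/\hat P\le1+\log(1+\tilde Q\lambda)$. Therefore $\omega\le C(1+\hat s^+)^{1/2}$ everywhere. By (8), $\max_k\hat s_k^+\le C\ell\sqrt T$ w.h.p. Theorem 4 applies with $M_T=T$. $\square$

The parameters in Definition 13 depend only on $(\beta_k,m_k,y_k)$. Thus, among such rules in the random-walk case, one Gaussian never gives polynomial cost, while two half-Gaussians can. Heavy-tailed densities and defensive mixtures are older ways of protecting the tail (Geweke, 1989; Hesterberg, 1995; Pitt et al., 2013).

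## 4. IDENTIFICATION EXAMPLE

We now show that Kalman importance distributions can change the outcome of identification. Let $n=1$ and $\beta_k=1$. A *dynamic model* is (1)–(2) with $A=a\in(0,1)$, $Q>0$ and a stationary initial state. A *static model* has independent Poisson counts with a fixed positive mean.

Fix a finite set of distinct models containing at least one static model, and let the data come from one of its dynamic models. We select the model with the largest computed likelihood. Static likelihoods are computed exactly, and dynamic ones by a particle filter.

A one-step Kalman importance distribution is $\mathcal N(\mu,P)$ with

$$\mu=m+\frac{c_2(y-c_1e^m)}{c_1+c_3e^m},\qquad P=Q-\frac{c_2^2e^m}{c_1+c_3e^m},\tag{13}$$

where $c_1,c_2,c_3>0$ and $c_2^2\le Qc_3$. Here $c_1e^m$, $c_2e^m$ and $c_3e^{2m}$ approximate $\mathbb Ee^s$, $\mathrm{Cov}(s,e^s)$ and $\mathrm{Var}(e^s)$. The extended Kalman filter has $(c_1,c_2,c_3)=(1,Q,Q)$. Exact moments also give this form, as do sigma-point rules with positive weights that match the prior mean and variance. In all cases $ce^{-m^+}\le P\le Q$.

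**Theorem 15. (Convergence to a wrong model).** In this setting, there are $c_*,C_*>0$ such that:

- (a) with (13) and $1\le N\le\exp(\exp(c_*\sqrt{\log T}))$, a static model is selected w.h.p.;
- (b) with (13) and $N\ge\exp(\exp(C_*\sqrt{\log T}))$, the true model is selected w.h.p.;
- (c) with either split-Gaussian distribution and $N\ge T^6$, the true model is selected w.h.p.

**Proof.** Gaussian and Poisson tail bounds give, w.h.p.,

$$\max_k|X_k|\le C\sqrt\ell,\qquad\max_kY_k\le e^{C\sqrt\ell}.\tag{14}$$

(a) By the ergodic theorem, a static log-likelihood is at least $-CT$ w.h.p. It suffices to prove that $\log\hat p\le-T^2$ w.h.p. for each dynamic candidate $(a,Q)$, including the true one. Put

$$h=e^{c_*\sqrt\ell},\qquad B=3+\frac4{1-a},\qquad L=\lceil\ell^{2/3}\rceil.$$

*The data.* Let $Q_*$ be the true noise variance. From a true state in $[-1,1]$, the probability of staying there for $2L$ steps with zero counts is $T^{-o(1)}$. The next count is then at least $h^B$ with probability at least $T^{-B^2c_*^2/(2Q_*)-o(1)}$. Choose $c_*$ so that $B^2c_*^2\le Q_*$ for all candidates.

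By the ergodic theorem, there are w.h.p. at least $cT/L$ non-overlapping attempts. So w.h.p. there is a time $j\le T$ with

$$Y_{j-2L}=\dots=Y_{j-1}=0,\qquad Y_j\ge h^B.$$

Condition on data satisfying this and the bound on $Y$ in (14), and fix the first such $j$.

*The particles.* Write each draw as $x=\mu+\sqrt P\,\eta$, where the $\eta$ are independent standard Gaussians. Since $N\le e^h$, w.h.p. every $|\eta|\le h$ and every initial particle is $O(h)$. Also, w.h.p. no particle of normalized weight below $e^{-h^2}$ is ever selected, because this has probability at most $TN^2e^{-h^2}$. We work on these events. The weights are

$$\log\tilde w=\log p(y\mid x)-\frac{(x-m)^2}{2Q}+\frac{\eta^2}2+\frac12\log\frac PQ.\tag{15}$$

By (13), a particle and its ancestor satisfy $|x|\le a|x'|+C(Y_k+h)$. Since $a^Le^{C\sqrt\ell}\to0$, all particles at times $j-L,\dots,j-1$ are $O(h)$. For $j-L<k<j$, equation (15) thus gives $\log\tilde w=-e^x+O(h^2)$. Comparing with particle 1, every selected particle at such a time satisfies

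$$e^x\le\exp(x_k^{(1)})+Ch^2.$$

Let $b_k$ be the largest value of $x^+$ among the selected particles of time $k$. A zero count gives $\mu\le m$, so for large $T$,

$$b_k\le ab_{k-1}+\sqrt Q\,|\eta_k^{(1)}|+3\log h.$$

Iterate this from $b_{j-L}=O(h)$. The discounted sum of the $|\eta_k^{(1)}|$ has bounded mean, so w.h.p. $b_{j-1}\le4\log h/(1-a)$.

*The large count.* At time $j$, the coefficient of $y$ in (13) is now at least $ch^{3-B}$ for every particle. Since $h\le Y_j^{1/B}$, every new particle satisfies

$$x\ge ch^{3-B}Y_j-Ch\ge Y_j^{2/B}\ge h^2.$$

By (15),

$$\log\tilde w\le x^{1+B/2}-e^x+h^2/2\le-\tfrac12e^{h^2}.$$

At all other times $\log\tilde w\le h^2/2$. Hence $\log\hat p\le Th^2-\tfrac12e^{h^2}\le-T^2$.

(b), (c) Under the true model, (6), (8), (13) and (14) give $\max_k\log\omega_k\le e^{C\sqrt\ell}$ w.h.p. for the Kalman distribution. Theorems 4, 12 and 14 therefore show that $R_T\to1$ for the true model in both (b) and (c).

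Distinct candidates give distinct laws to the counts. Static counts are independent, whereas a dynamic model with $\sigma^2=Q/(1-a^2)$ has $\mathbb EY_1=e^{\sigma^2/2}$ and $\mathbb EY_1Y_2=e^{\sigma^2(1+a)}$. These laws are stationary and ergodic, hence mutually singular. The exact likelihood ratio of each false model to the true model therefore tends to zero. By Lemma 2, each candidate's ratio $\hat p/p$ has conditional mean one and is bounded in probability. The true model is thus selected w.h.p. $\square$

## 5. CONCLUSION AND DISCUSSION

For the dynamic Poisson regressions studied here, the dilemma noticed by Kokkala and Särkkä (2015) has a definite price. Gaussians with bounded inflation need $\exp(c(\log T)^{3/2})$ particles, and no choice of mean avoids this. With random-walk coefficients, no local choice of variance gives polynomial cost either. Bounded weights are then a misleading guide, since the original split-Gaussian filter needs far more particles than the Laplace filter. Polynomial cost is restored by shifting the split, or by inflating the optimal variance by the horizon-dependent factor $\sqrt{\log T}$.

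The results are asymptotic and assume data generated by the model. The lower bounds concern the likelihood and whole trajectories, and do not assert that the marginal filter is inaccurate at a typical time. Theorems 11 and 12 rely on the very large counts that a random walk eventually produces, whereas Theorems 9, 10 and 15 apply to stationary data. We have not optimized the exponent $n+5$.
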